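# On the Cost of Nesting Justification Systems: A Complete Classification for Regular Branch Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested justification systems combine rule sets that each have their own semantics, and are evaluated by compression or by merging. We determine the cost of this modularity for finite systems with tree-like justifications. The branch evaluations come from a fixed finite set and are *regular*: they respect negation, map finite branches to their last fact, and judge infinite branches by a finite automaton. If all are parity conditions, deciding the truth of a fact reduces to solving a parity game. For every other set the problem is complete for NP, coNP, PSPACE or EXPTIME, and a decidable criterion says which. The same boundary governs size, without complexity assumptions. In the parity case, nesting can be eliminated at quasi-polynomial cost. In every other case, some systems of depth at most $d$ and size $d^{O(1)}$ need size $2^{\Omega(d)}$ without nesting, under any fixed regular evaluation and even with auxiliary facts. For prefix-independent evaluations this is tight up to the constant in the exponent. Finally, checking a model of a merged system of stable components is PSPACE-complete already at depth two.

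## 1 Introduction

*Justification theory* (Denecker et al. 2015) describes the semantics of a rule-based language by two ingredients. The rules determine which trees can be offered as reasons for a fact, and a *branch evaluation* determines which paths in such a tree are acceptable. Changing the evaluation changes the semantics, for instance from well-founded to stable.

In a *nested* justification system, rule sets with different evaluations are arranged in a tree. Marynissen, Heyninck, Bogaerts and Denecker (2022) study two ways to turn this tree into an ordinary system. *Compression* keeps the outermost evaluation and may create exponentially many rules. *Merging* keeps the rules and creates a new evaluation. They give an equivalence theorem for the two operations and embed nested fixpoint definitions (Hou et al. 2010). They also stress that the framework accommodates evaluations yet to be designed, and that merging permits stable systems to be nested.

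For fixpoint definitions, nesting is fairly cheap: it leads to parity games, which can be solved in quasi-polynomial time (Calude et al. 2017). One might hope for the same with other finite-state evaluations, since their unnested systems can be evaluated in polynomial time. One might also hope to keep compression small by adding auxiliary facts. We show that for *every* regular evaluation other than a parity condition, nested systems are NP-hard or coNP-hard, and no replacement for compression is small.

The main observation is that a level of nesting can act as a quantifier. Suppose that an evaluation rejects two loops but accepts their alternation. Then a level with this evaluation can test its subsystem under two assumptions and require both tests to succeed, without containing two copies of it. The opposite pattern requires only one test to succeed. A prefix-independent regular evaluation with neither pattern is a parity condition.

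We make four contributions, all for finite systems and tree-like justifications. (1) A *complexity classification* of every finite set of regular evaluations, under both operations. (2) An unconditional *size dichotomy* for eliminating nesting. (3) A *separation* of the operations: for some regular evaluations, depth-two systems are in P under compression and EXPTIME-complete under merging. The equivalence theorem therefore needs an extra hypothesis, and we show that prefix-independence suffices. (4) PSPACE-completeness for merged *stable* systems.

**Outline of the paper:** Section 2 recalls nested systems, and Section 3 states the classification. Sections 4 and 5 give the constructions behind its lower bounds. Section 6 treats size and Section 7 stable semantics. Section 8 discusses related work. The proofs are in the appendices.

## 2 Preliminaries

We follow Marynissen et al. (2022). Facts have complements $\sim x$ and include the logical facts $\mathbf f<\mathbf u<\mathbf t$. A *justification system* has finitely many *defined* facts, which are non-logical and closed under complement. Each has at least one rule $x\leftarrow A$, where the body $A$ is a finite nonempty set of facts, and there are finitely many rules. All other facts are *open*.

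A *justification* for $x$ is a possibly infinite tree of facts with root $x$. Its leaves are open, and the children of any other node form the body of a rule for that node. Its *branches* are the maximal paths from the root. A *branch evaluation* $\mathcal B$ maps branches to facts. Under a three-valued interpretation $I$, the *supported value* of a defined fact is
$$\mathrm{SV}(x,I)=\max_{J\text{ for }x}\ \min_{\mathbf b\text{ branch of }J} I(\mathcal B(\mathbf b)).$$
We call $I$ a *model* if $\mathrm{SV}(x,I)=I(x)$ for all defined $x$.

Justifications correspond to strategies in a game where Prover chooses a rule for the current fact and Refuter chooses the next fact from its body (Marynissen et al. 2020).

A *nested system* $S$ is a finite tree of *components*. Each component $N$ has its own *local* facts, rules for them, and an evaluation $\mathcal B_N$. Its rules may mention open facts and facts local to $N$, its ancestors or its descendants. We write $S_N$ for the subtree at $N$; in it, the ancestors' facts are open. The *depth* of $S$ is the largest number of components on a path from the root. Its *size* is the number of components plus the total length of the rules.

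**Definition 2.1 (Compression).** Let $N$ be a child of the root. Every justification $J$ for a fact $y$ in $\mathrm{Compress}(S_N)$ gives a *flattened rule*
$$y\leftarrow\{\mathcal B_N(\mathbf b)\mid \mathbf b\text{ a branch of }J\}.$$
The system $\mathrm{Compress}(S)$ has the root's evaluation and all flattened rules. It also has every rule obtained from a root rule by replacing each body fact defined below the root with the body of one of its flattened rules.

Among the components that an infinite branch visits infinitely often, take one, $N$, of least depth. The branch eventually avoids the proper ancestors of $N$, so it eventually stays in $S_N$. Hence $N$ is unique. We say that it *decides* the branch.

**Definition 2.2 (Merging).** The system $\mathrm{Merge}(S)$ has all rules of $S$. It maps a finite branch to its last fact. It maps an infinite branch decided by $N$ to $\mathcal B_N(\mathbf b')$, where the *projection* $\mathbf b'$ is the subsequence of facts local to $N$.

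A fact $x$ is *conjunctive* over $y_1,\dots,y_k$ if its only rule is $x\leftarrow y_1,\dots,y_k$. It is *disjunctive* over them if its rules are the $x\leftarrow y_i$. Our lower bounds use only such facts, and $\sim x$ tacitly receives the dual rules. These systems are therefore *complementary*: the rules for $\sim x$ express exactly that all rules for $x$ fail.

## 3 Regular Branch Evaluations and Their Classification

Fix a finite set $C$ of *colours* with an involution $\sim$. Every non-logical fact has a colour $\chi(x)$, with $\chi(\sim x)={\sim}\chi(x)$, and fresh facts of every colour are available. The usual signs are the case $C=\{+,-\}$.

**Definition 3.1.** An evaluation $\mathcal B$ is *regular* if it maps finite branches to their last fact and there is an $\omega$-regular language $W_{\mathcal B}\subseteq C^\omega$, disjoint from ${\sim}W_{\mathcal B}$, with the following property. An infinite branch is mapped to $\mathbf t$ if its colour sequence is in $W_{\mathcal B}$, to $\mathbf f$ if it is in ${\sim}W_{\mathcal B}$, and to $\mathbf u$ otherwise.

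The *residuals* of a language $W$ are the sets $\alpha^{-1}W=\{w\mid\alpha w\in W\}$ for finite words $\alpha$.

**Definition 3.2.** Let $W\subseteq C^\omega$.

- $W$ is a *tail* language if it is prefix-independent, that is, its only residual is $W$.
- $W$ *toggles* if it has two distinct residuals, each a residual of the other.
- A *$\forall$-pair* of a tail language $W$ consists of nonempty words $\alpha,\beta$ with $\alpha^\omega,\beta^\omega\notin W$ and $(\alpha\beta)^\omega\in W$.
- An *$\exists$-pair* of $W$ is a $\forall$-pair of its complement.
- $W$ is a *parity condition* if the colours can be given integer priorities so that $w\in W$ exactly when the highest priority occurring infinitely often in $w$ is even.

We apply these terms to $\mathcal B$ through $W_{\mathcal B}$. For a fixed finite nonempty set $\mathfrak B$ of regular evaluations, a *$\mathfrak B$-system* is a nested system that uses only members of $\mathfrak B$. The *truth problem* asks, given a $\mathfrak B$-system, $x$ and $I$, whether $\mathrm{SV}(x,I)=\mathbf t$.

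**Theorem 3.3.** *The truth problem for $\mathfrak B$ has the following complexity. Here "parity" means polynomial-time reducible to parity games, and "-c" means complete.*

| Type | Members of $\mathfrak B$ | Compression | Merging | Merging, fixed depth bound $\ge2$ |
|---|---|---|---|---|
| 1 | all tail; no pairs | parity | parity | in P |
| 2 | all tail; an $\exists$-pair, no $\forall$-pair | NP-c | NP-c | in P |
| 3 | all tail; a $\forall$-pair, no $\exists$-pair | coNP-c | coNP-c | in P |
| 4 | all tail; both kinds of pair occur | PSPACE-c | PSPACE-c | in P |
| 5 | one is not tail; none toggles | PSPACE-c | PSPACE-c | PSPACE-c |
| 6 | one toggles | PSPACE-c | EXPTIME-c | EXPTIME-c |

*Under compression, the problem is in P for every type at every fixed depth. Type 1 holds exactly when all members of $\mathfrak B$ are parity conditions.*

The type can be computed from deterministic parity automata for the languages. Equality of residuals is decidable. Whether $\alpha^\omega\in W$ depends only on the state reached and the highest priority seen when reading $\alpha$ from each state, so the search for pairs is finite.

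**Example 3.4.** All six types occur. The well-founded, co-well-founded and Kripke–Kleene evaluations are parity conditions. Over $C=\{a,b,\sim a,\sim b\}$, let $W_2=C^*(a^\omega\cup b^\omega)$. Let $W_3$ consist of the words whose set of infinitely recurring colours is $\{a,b\}$. These languages give types 2 and 3.

The language $W_3\cup{\sim}W_2$ defines an evaluation $\mathcal B_{\rm fair}$ of type 4. It accepts a branch with a tail in $\{a,b\}^\omega$ exactly when both colours recur. It has the $\forall$-pair $(a,b)$ and the $\exists$-pair $(\sim a,\sim b)$.

Over signs, $\{-^\omega\}$ gives type 5. The words with a finite, even number of $+$ define an evaluation $\mathcal B_{\rm even}$ of type 6.

## 4 Quantifiers from Tail Evaluations

A *quantified circuit* is an expression $\Phi=Q_1z_1\cdots Q_mz_m\,\varphi$. Here $\varphi$ is a circuit of AND and OR gates, without constants, over the literals $z_i,\neg z_i$ and unnegated free inputs $p$. A fact $r$ *represents* $\Phi$ if the free inputs are open facts and $\mathrm{SV}(r,I)=\mathbf t$ exactly when $\Phi$ holds with each $p$ read as "$I(p)=\mathbf t$".

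A *path spelling $c_1\cdots c_k$ and leading to $y$* consists of fresh facts $x_1,\dots,x_k$ with these colours and the rules $x_1\leftarrow x_2,\ \dots,\ x_k\leftarrow y$.

**Example 4.1.** Let $z$ and $\bar z$ be unrelated facts of colours $a$ and $b$, and consider
$$\mathcal B_{\rm fair}:\Big\{\ z\leftarrow r;\quad \bar z\leftarrow r;\quad \mathcal B_{\rm fair}:\{\,r\leftarrow z,p;\quad r\leftarrow\bar z,q\,\}\ \Big\}.$$
A true justification for $r$ has to use both inner rules infinitely often. Hence $r$ represents $\forall z\,((z\wedge p)\vee(\neg z\wedge q))$.

In general, take a chain of components $N_1,\dots,N_{m+1}$, with $N_1$ outermost.

- For $i\le m$, component $N_i$ uses an evaluation with a $Q_i$-pair $(\alpha_i,\beta_i)$. It contains a path spelling $\alpha_i$, with first fact $z_i$, and a path spelling $\beta_i$, with first fact $\bar z_i$. Both lead to $r$.
- Component $N_{m+1}$ has a conjunctive or disjunctive fact for each gate of $\varphi$, with output gate $r$. The literals $z_i$ and $\neg z_i$ are replaced by the facts $z_i$ and $\bar z_i$.

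**Proposition 4.2.** *If the evaluations used are regular and tail, then $r$ represents $\Phi$ under both operations. For fixed evaluations, the system has size linear in that of $\Phi$.*

The construction does not depend on undefined truth values. With $\mathcal B_{\rm fair}$ and the pairs of Example 3.4, every infinite branch of the merged system is mapped to $\mathbf t$ or $\mathbf f$.

## 5 Registers from the Remaining Evaluations

An evaluation that is not tail remembers something about the beginning of a branch. A component can therefore store a bit while the branch passes through it. The branch can read that bit later by staying in the component forever.

**Proposition 5.1.** *Let $\mathcal B$ be regular and not tail. Every quantified circuit with $m$ quantifiers is represented in a $\{\mathcal B\}$-system of linear size, computable in polynomial time. Depth $3m+1$ suffices under compression, and depth two under merging.*

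If the evaluation toggles, the bit can also be overwritten. Merging preserves it between visits to the component, whereas compression forgets it whenever the branch returns to the parent.

**Proposition 5.2.** *If a regular evaluation $\mathcal B$ toggles, the truth problem for merged $\{\mathcal B\}$-systems of depth two is EXPTIME-hard.*

**Remark 5.3.** Theorem 6.1 of Marynissen et al. (2022) asserts that the operations are equivalent whenever finite branches are mapped to their last fact and infinite branches to logical facts. These hypotheses do not suffice. For positive $x,y,q$, take
$$\mathcal B_{\rm even}:\big\{\,y\leftarrow{\sim}q;\quad \mathcal B_{\rm even}:\{\,x\leftarrow y;\ \ {\sim}q\leftarrow{\sim}q\,\}\,\big\}.$$
Compression produces $x\leftarrow y$ and $y\leftarrow\mathbf t$, so $x$ has value $\mathbf t$. Merging evaluates the projection $x,\sim q,\sim q,\dots$, so $x$ has value $\mathbf u$.

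Their argument does work for tail evaluations (Lemma A.2). For $\mathcal B_{\rm even}$ no efficient repair exists. By Theorem 3.3 and $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time translation preserves truth from merged depth-two systems to compressed systems of bounded depth over a fixed finite set of regular evaluations.

## 6 The Size of Systems without Nesting

Compression introduces no new facts and keeps the outer evaluation. Our lower bound allows both restrictions to be dropped. Say that $S'$ *simulates* the fact $r$ of $S$ if the open facts used in $S$ are open in $S'$, and $r$ has supported value $\mathbf t$ in both systems under the same interpretations.

**Theorem 6.1.** *Let $\mathfrak B$ and $\mathfrak B'$ be finite nonempty sets of regular evaluations, and fix either operation.*

1. *If all members of $\mathfrak B$ are tail, every $\mathfrak B$-system of size $n$ and depth $d$ can be replaced by a non-recursive unnested system of size $n^{O(1)}2^{O(d)}$, with auxiliary facts, that preserves all its supported values. In type 1, size $n^{O(\log n)}$ also suffices.*
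2. *If $\mathfrak B$ is not of type 1, there is $\varepsilon>0$ such that, for infinitely many $d$, some $\mathfrak B$-system of depth at most $d$ and size $d^{O(1)}$ has a fact $r$ with the following property. Every $\mathfrak B'$-system $S'$ simulating $r$ has size at least*
   - *$2^{\varepsilon d}$, if $S'$ is unnested;*
   - *$2^{\varepsilon d}$, if $S'$ uses only tail evaluations and has depth at most $\varepsilon d$;*
   - *$2^{\varepsilon\sqrt d}$, if $\mathfrak B'$ is of type 1, whatever the depth of $S'$.*

Thus nesting can be eliminated at quasi-polynomial cost exactly in type 1. The last item covers the systems that encode propositional fixpoint definitions. It shows that every regular evaluation that is not a parity condition yields systems that are far more succinct than these.

## 7 Application to Nested Stable Systems

The *stable* evaluation maps an infinite branch to its first fact whose sign differs from that of the initial fact. If there is none, it returns $\mathbf f$ for a positive branch and $\mathbf t$ for a negative one. It can return defined facts, so compression cannot handle it in inner components. Merging can (Marynissen et al. 2022, Remark 6.2).

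For an ordinary logic program, checking a stable model is in P, and deciding whether a fact is true in some stable model is in NP. One level of nesting changes both problems.

**Theorem 7.1.** *For the merge of a complementary nested system whose components all use the stable evaluation, the following problems are PSPACE-complete:*

1. *whether a given interpretation is a model;*
2. *whether a given fact is true in some model.*

*Hardness holds at depth two, and also when only two-valued interpretations are considered.*

Unless NP equals PSPACE, no polynomial-time translation of these systems into normal logic programs preserves which facts hold in some model.

## 8 Conclusion, in Light of Related Work

We have determined the cost of nesting for every finite set of regular evaluations. Parity conditions, the mechanism behind fixpoint definitions, are the only ones for which nesting can be removed at quasi-polynomial cost.

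On a chain of tail evaluations, merging is the *lexicographic product* of game objectives. Ohlmann (2023) studies the preservation of positional strategies by this product, and Casares and Ohlmann (2023) bound its memory requirements. Our NP and coNP upper bounds use a theorem of Casares and Ohlmann (2026). Word conditions like the absence of pairs go back to Gimbert and Zielonka (2005), and also appear in the work of Colcombet and Idir. Lemma A.4 is a regular-language version of a theorem of Colcombet and Niwiński (2006). We claim no novelty for Lemmas A.4 and A.7.

The closest hardness results concern particular families of winning conditions. Examples are Rabin conditions (Emerson and Jutla 1988), succinct Muller conditions (Hunter and Dawar 2005), and lexicographically ranked tuples of objectives (Bruyère et al. 2018), which are a different construction from ours. Evaluating a formula repeatedly along a play is a familiar device in such reductions. Here we obtain a quantifier from *any* pair of *any* fixed evaluation, using only nesting, which is what makes the classification complete. Section 5 adapts standard ideas: recording an assignment by visits (Fijalkow and Horn 2010) and simulating alternating machines (Chandra et al. 1981). In knowledge representation, Cadoli et al. (2005) found a comparable jump to PSPACE for nested circumscription.

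Recent preprints announce polynomial-time algorithms for parity games (e.g. arXiv:2612.09645). We do not use them; with them, "parity" in Theorem 3.3 becomes "in P". We leave open the classification for non-regular evaluations, and for systems promised to have a two-valued model.

## References

- Alon, N. and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- Bruyère, V., Hautem, Q. and Raskin, J.-F. 2018. Parameterized complexity of games with monotonically ordered ω-regular objectives. *CONCUR*.
- Büchi, J. R. and Landweber, L. 1969. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138.
- Cadoli, M., Eiter, T. and Gottlob, G. 2005. Complexity of propositional nested circumscription and nested abnormality theories. *ACM TOCL* 6.
- Calude, C., Jain, S., Khoussainov, B., Li, W. and Stephan, F. 2017. Deciding parity games in quasipolynomial time. *STOC*.
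- Casares, A. and Ohlmann, P. 2023. Characterising memory in infinite games. *ICALP*.
- Casares, A. and Ohlmann, P. 2026. Positional ω-regular languages. *TheoretiCS*. arXiv:2401.15384.
- Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *J. ACM* 28.
- Colcombet, T. and Idir, O. An algebraic characterisation of Eve-positional languages. Preprint.
- Colcombet, T. and Niwiński, D. 2006. On the positional determinacy of edge-labeled games. *Theor. Comput. Sci.* 352.
- Czerwiński, W., Daviaud, L., Fijalkow, N., Jurdziński, M., Lazić, R. and Parys, P. 2019. Universal trees grow inside separating automata. *SODA*. arXiv:1807.10546.
- Denecker, M., Brewka, G. and Strass, H. 2015. A formal theory of justifications. *LPNMR*.
- Emerson, E. A. and Jutla, C. 1988. The complexity of tree automata and logics of programs. *FOCS*.
- Emerson, E. A. and Jutla, C. 1991. Tree automata, mu-calculus and determinacy. *FOCS*.
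- *Explicit strongly polynomial bounds for mean-payoff and parity games.* 2026. arXiv:2612.09645.
- Fijalkow, N. and Horn, F. 2010. The surprizing complexity of generalized reachability games. arXiv:1010.2420.
- Gimbert, H. and Zielonka, W. 2005. Games where you can play optimally without any memory. *CONCUR*.
- Hou, P., De Cat, B. and Denecker, M. 2010. FO(FD): Extending classical logic with rule-based fixpoint definitions. *TPLP* 10.
- Hunter, P. and Dawar, A. 2005. Complexity bounds for regular games. *MFCS*.
- Jurdziński, M. and Lazić, R. 2017. Succinct progress measures for solving parity games. *LICS*.
- Marynissen, S. and Bogaerts, B. 2022. Tree-like justification systems are consistent. arXiv:2208.03089.
- Marynissen, S., Bogaerts, B. and Denecker, M. 2020. Exploiting game theory for analysing justifications. *TPLP* 20.
- Marynissen, S., Heyninck, J., Bogaerts, B. and Denecker, M. 2022. On nested justification systems (full version). arXiv:2205.04541.
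- Ohlmann, P. 2023. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2.

## Appendix A Proofs for Section 3

Throughout, $T$ denotes a set of open facts that contains $\mathbf t$ but neither $\mathbf f$ nor $\mathbf u$. A *$T$-justification* has all its branches mapped into $T$. Write $S,T\vdash_c x$ or $S,T\vdash_m x$ if $x$ has one in $\mathrm{Compress}(S)$ or $\mathrm{Merge}(S)$, respectively. The truth problem is the case where $T$ is the set of true open facts.

These relations depend on the evaluations only through their languages $W_N$. The lemmas below therefore apply to any fixed finite family of $\omega$-regular languages; they do not use that negation is respected. For each language fix a complete deterministic parity automaton with priorities on transitions. Let $n$ and $d$ be the size and depth of $S$.

### A.1 Compression

**Lemma A.1.** *Bodies in $\mathrm{Compress}(S)$ contain only open facts and root facts. Let $Y$ be a set of root facts. Call $y$* available *if $y\in T\cup Y$, or if $S_N,T\cup Y\vdash_c y$ for a child $N$ of the root. Then $x$ has a rule in $\mathrm{Compress}(S)$ with body inside $T\cup Y$ if and only if*

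- *$x$ is defined below the root and is available, or*
- *$x$ has a root rule whose body facts are all available.*

*Proof.* A flattened body consists of branch values of a child system. These are open facts of $S$ or root facts. The body lies inside $T\cup Y$ exactly when it comes from a $(T\cup Y)$-justification. The replacements within a root rule are chosen independently. ∎

The next proof is the shrinking and expanding argument of Marynissen et al. (2022), with the needed hypothesis added.

**Lemma A.2.** *If all languages are tail, then $S,T\vdash_c x$ if and only if $S,T\vdash_m x$.*

*Proof.* We use induction on depth; depth one is immediate. A *segment* for $x$ is built like a justification in $\mathrm{Merge}(S)$, but stops at every root fact after its initial node. These stopping nodes are its *exits*. It is *good* if its open leaves are in $T$ and its infinite branches are mapped to $\mathbf t$.

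A segment for a fact defined in a child system is a justification in the merge of that system. A segment for a root fact is a root rule with such justifications attached. Lemma A.1 and the induction hypothesis thus give:

> (∗) $x$ has a compressed rule with body inside $T\cup Y$ if and only if it has a good segment with all exits in $Y$.

Given a $T$-justification in $\mathrm{Compress}(S)$, replace each rule by a segment from (∗), where $Y$ is the set of root facts in its body. At each exit, continue with the child bearing that fact. A resulting branch may have a suffix inside one good segment. Otherwise it passes infinitely many exits, so the root decides it, and its projection is an original branch up to the first fact. In both cases it is mapped into $T$, by the tail property.

Conversely, cut a $T$-justification $J$ in $\mathrm{Merge}(S)$ into segments at its root facts. They are good by the tail property. Replace the first segment by a rule from (∗), where $Y$ is its set of exit facts. For each root fact in that body, repeat at an exit bearing that fact. All leaves of the result lie in $T$. Every infinite branch is, up to its first fact, the root projection of a branch of $J$, and so is mapped to $\mathbf t$. ∎

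**Lemma A.3.** *The relation $S,T\vdash_c x$ is decidable in polynomial space and in time $n^{O(d)}$.*

*Proof.* Consider a game with positions $(y,q)$, where $y$ is $x$ or a root fact and $q$ is a state of the root automaton. Let the transition from $q$ on $\chi(y)$ have target $q'$ and priority $j$. Prover chooses a compressed rule for $y$ whose open facts lie in $T$. Refuter chooses a root fact $y'$ in its body, and play moves to $(y',q')$ with priority $j$. A player who cannot move loses. Prover wins this parity game from $x$ and the initial state exactly when $S,T\vdash_c x$.

Her winning region is a nested fixpoint with one set variable $Z_j$ per priority (Emerson and Jutla 1991). Its operator tests, for each $(y,q)$, whether $y$ has a compressed rule with body inside
$$T\cup\{y'\text{ a root fact}\mid (y',q')\in Z_j\}.$$
By Lemma A.1, each test needs $O(n)$ recursive calls on child systems. There are $O(n)$ positions and constantly many priorities. Fixpoint iteration therefore makes $n^{O(1)}$ calls and stores $n^{O(1)}$ bits. The recursion has depth $d$. ∎

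### A.2 Merging

**Lemma A.4.** *An $\omega$-regular tail language $W$ has no pairs if and only if it is a parity condition.*

*Proof.* A parity condition has no pairs, since the highest priority of $\alpha\beta$ is that of $\alpha$ or of $\beta$.

For the converse, call a nonempty word $\alpha$ *good* if $\alpha^\omega\in W$, and *bad* otherwise. Both classes are closed under rotation and concatenation. Take a reachable bottom strongly connected component of the automaton. Each of its states accepts $W$. Choose a word $\gamma$ that traverses all transitions of this component from each of its states; it is obtained by appending a suitable word for each starting state in turn. All words $\gamma\delta$ then belong to the same class. By symmetry, assume they are good.

Suppose every colour $c$ occurs in a bad word. By rotation, there is a bad word $c\delta_c$. If $\alpha\delta$ is bad, so are $\delta\alpha$, then $\delta\alpha c\delta_c$, and then $\alpha c\delta_c\delta$. By induction, every nonempty word has a bad extension, contradicting the choice of $\gamma$.

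So some colour $c$ occurs only in good words. Assign priorities to $C\setminus\{c\}$ by induction, and give $c$ a higher even priority. The resulting parity condition agrees with $W$ on ultimately periodic words. Both are $\omega$-regular, so they are equal. ∎

**Lemma A.5.** *From $S$ one can construct a parity game, independent of $T$, with $O(d)$ priorities and with terminals labelled by open facts. If exactly the terminals in $T$ are won by Prover, she wins from the position for $x$ if and only if $S,T\vdash_m x$. The game has size $2^{O(n)}$ in general, $n2^{O(d)}$ if all languages are tail or $d=1$, and $O(n)$ in type 1.*

*Proof.* Equip the game of $\mathrm{Merge}(S)$ with one automaton per component, which reads the facts local to that component. Let $K$ be an even constant exceeding all automaton priorities, which we take to be nonnegative. A transition of priority $j$ in a component of depth $i$ receives priority $K(d-i)+j$. The highest recurring priority then comes from the deciding component, as required.

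For tail languages, on reading a fact of $N$, reset all automata except those of $N$ and its ancestors. At most $d$ automata are then outside their initial states. A branch eventually stays in the subtree of its deciding component, whose automaton is therefore reset only finitely often. By the tail property the outcome is unchanged. In type 1, Lemma A.4 provides one-state automata. ∎

**Lemma A.6.** *If no language toggles, $S,T\vdash_m x$ is decidable in polynomial space.*

*Proof.* For a vector $\rho=(L_N)_N$ of residuals, let $S^\rho$ be the system that uses $L_N$ in place of $W_N$. Call a fact $y$ of $N$ *critical* if $\chi(y)^{-1}L_N\ne L_N$. Write $\rho y$ for the vector with $L_N$ replaced by this residual.

We have $S^\rho,T\vdash_m y$ exactly when $y$ has a rule in which every body fact $z$ lies in $T$ or satisfies $S^{\rho y},T\vdash_m z$. Decide this recursively for each critical $y$. Then replace the rules of $y$ by $y\leftarrow\mathbf t$ or $y\leftarrow\mathbf f$ accordingly. This preserves $\vdash_m$, because the vector is still $\rho$ when a branch reaches its first critical fact.

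Infinite branches now contain no critical facts. Put $\Gamma_N=\{c\mid c^{-1}L_N=L_N\}$. The language $C^*(L_N\cap\Gamma_N^\omega)$ is $\omega$-regular and tail, and agrees with $L_N$ on $\Gamma_N^\omega$, so it may replace $L_N$. Only finitely many such languages arise. Lemmas A.2 and A.3 finish the computation in polynomial space.

Each recursive call changes a residual. Without toggles, a residual never returns to an earlier value. The recursion therefore has depth $O(n)$. ∎

A language is *positional* if, in every edge-labelled game with that objective, its owner has one strategy, depending only on the current vertex, that wins from all winning vertices. Casares and Ohlmann (2026, Theorem 3.3) prove that an $\omega$-regular language is positional as soon as this holds for finite games in which all edges are labelled and the owner controls all vertices.

**Lemma A.7.** *An $\omega$-regular tail language $M$ without $\forall$-pairs is positional.*

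*Proof.* Consider such a finite one-player game. If some path wins, then by regularity some closed walk has a label $\gamma$ with $\gamma^\omega\in M$. A shortest such walk is a simple cycle. Otherwise a rotation of it splits into two shorter closed walks, and one of them qualifies because there is no $\forall$-pair.

From all vertices that can reach this cycle, follow a shortest path to it and then stay on it. No edge leaves the set of remaining vertices, so we can repeat the argument there until no winning path remains. ∎

### A.3 Proof of Theorem 3.3

Lemmas A.2 and A.3 give all claims of membership in P. They also give membership in PSPACE for compression, and for merging in type 4. Lemmas A.4 and A.5 settle type 1, and Lemma A.6 gives the upper bound in type 5. In type 6, fixpoint iteration solves the game of Lemma A.5 in time $2^{O(nd)}$.

For type 2, label the game of $\mathrm{Merge}(S)$ as follows. An edge from a fact $y$ of $N$ to a rule has label $(N,\chi(y))$. An edge from a rule to a body fact has label $\bot$. An open fact has a loop, labelled $\top$ if it is in $T$ and $\bot$ otherwise.

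List the components by nondecreasing depth. Append a dummy component with letter $\top$ and language $\{\top^\omega\}$, and then one with letter $\bot$ and empty language. Let $M$ consist of the words whose projection to the first infinitely recurring component is in that component's language. Then $M$ is $\omega$-regular and tail, and Prover wins from $x$ with objective $M$ exactly when $S,T\vdash_m x$.

The language $M$ has no $\forall$-pair. To see this, let $(\alpha\beta)^\omega\in M$, and let $N$ be the first listed component that occurs in $\alpha\beta$. If $N$ occurs in only one of the two words, the $\omega$-power of that word is in $M$. If it occurs in both, apply the absence of $\forall$-pairs in $W_N$ to their projections.

By Lemma A.7 it suffices to guess a positional strategy. It fails exactly when it allows, for some $N$, a path from a reachable vertex that avoids all earlier components and has an infinite $N$-projection outside $W_N$. For each $N$, this is a Büchi nonemptiness test on the product with a fixed automaton. The problem is therefore in NP.

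In type 3, the same argument applies to Refuter and the complement of $M$. Games with $\omega$-regular objectives are determined (Büchi and Landweber 1969), so the problem is in coNP. Lemma A.2 transfers both bounds to compression.

Hardness in types 2, 3 and 4 follows by applying Proposition 4.2 to satisfiability, validity and quantified Boolean formulas, respectively. Propositions 5.1 and 5.2 give hardness in types 5 and 6. ∎

## Appendix B Proof of Proposition 4.2

By Lemma A.2 it suffices to treat compression. Let $\Phi_i(T)$ be the value of $Q_iz_i\cdots Q_mz_m\,\varphi$ when each free input, and each literal of $z_1,\dots,z_{i-1}$, is true exactly if its fact lies in $T$. We prove by downward induction that, for all $T$,
$$S_{N_i},T\vdash_c r\iff\Phi_i(T).$$
The case $i=m+1$ is circuit evaluation.

For $i\le m$, drop the index from $z_i,\bar z_i,\alpha_i,\beta_i$, and put $g(Y)=\Phi_{i+1}(T\cup Y)$. Then $\Phi_i(T)$ is the conjunction of $g(\{z\})$ and $g(\{\bar z\})$ if $Q_i=\forall$, and their disjunction otherwise.

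Call $r$ and the last facts of the two paths *junctions*. In $\mathrm{Compress}(S_{N_i})$, all junctions have the same bodies, namely the flattened bodies of $r$. The only facts of $N_i$ that can occur in these bodies are $z$ and $\bar z$. By Lemma A.1 and the induction hypothesis, there is such a body inside $T\cup Y$ exactly when $g(Y)$ holds. In a $T$-justification, every junction uses a body inside $T\cup\{z,\bar z\}$. Consequently, in any $T$-justification for $r$:

- if $g(\{z\})$ fails, every junction has a child $\bar z$;
- if $g(\{\bar z\})$ fails, every junction has a child $z$.

*Case $Q_i=\forall$.* Suppose both conditions hold. At successive junctions, alternate between a body inside $T\cup\{z\}$ and a body inside $T\cup\{\bar z\}$. All leaves are in $T$. The only possible infinite branch has colours $\chi(r)(\alpha\beta)^\omega$ and is accepted.

If one condition fails, a $T$-justification would have a branch coloured $\chi(r)\alpha^\omega$ or $\chi(r)\beta^\omega$. Neither is accepted, so none exists.

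*Case $Q_i=\exists$.* If one condition holds, use a corresponding body at every junction. All leaves are in $T$. The only possible infinite branch is coloured $\chi(r)\alpha^\omega$ or $\chi(r)\beta^\omega$ and is accepted.

If both fail, every junction of a $T$-justification would have both children. There would be a branch coloured $\chi(r)(\alpha\beta)^\omega$, which is not accepted. ∎

## Appendix C Proofs for Section 5

Write $W=W_{\mathcal B}$. A *lasso* spelling $\gamma\delta^\omega$ is a path spelling $\gamma\delta$ that leads back to the first fact of its $\delta$-part. We use that two distinct $\omega$-regular languages differ on an ultimately periodic word.

**Proof of Proposition 5.1.** Suppose all nonempty words had the same residual $L$. Then $W=CL$ and $L=CL$, so $W=L$ would be tail. Hence there are nonempty words $\sigma_0,\sigma_1$ and an ultimately periodic $w$ with $\sigma_1w\in W$ and $\sigma_0w\notin W$.

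For each literal $\ell$, create a component $K_\ell$. It contains two paths, spelling $\sigma_0$ and $\sigma_1$, and a lasso spelling $w$ with first fact $\mathit{test}_\ell$. Create facts for the gates of $\varphi$, with $\ell$ replaced by $\mathit{test}_\ell$, and call the output gate $c_{m+1}$.

For $i\le m$, let $c_i$ be disjunctive (if $Q_i=\exists$) or conjunctive (if $Q_i=\forall$) over the first facts of the two paths in $K_{z_i}$. The path spelling $\sigma_b$ in $K_{z_i}$ leads to the path spelling $\sigma_{1-b}$ in $K_{\neg z_i}$, which leads to $c_{i+1}$. We show that $c_1$ represents $\Phi$.

*Merging.* Put the gates and the $c_i$ in the root, with all $K_\ell$ as children. Insert a fresh root fact between consecutive paths, so that no child mentions a sibling. A branch from $c_1$ selects an assignment and then descends through $\varphi$. It ends in a free input or stays in the lasso of some $K_\ell$. In the latter case its projection spells $\sigma_bw$, where $b$ is the selected value of $\ell$. Thus the $T$-justifications are the winning strategies in the evaluation game of $\Phi$.

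*Compression.* Use the chain
$$\{c_1\},\ K_{z_1},\ K_{\neg z_1},\ \{c_2\},\ \dots,\ K_{\neg z_m},\ \{\text{gates}\}.$$
Let $e$ start the path spelling $\sigma_b$ in $K_\ell$, and let this path lead to $e'$ in the child $N'$. The only fact of $K_\ell$ that can occur in a flattened body of $e'$ is $\mathit{test}_\ell$. Its presence creates the infinite branch $\sigma_bw$ from $e$. By Lemma A.1,
$$S_{K_\ell},T\vdash_c e\iff S_{N'},T'\vdash_c e',$$
where $T'=T\cup\{\mathit{test}_\ell\}$ if $b=1$, and $T'=T$ if $b=0$. The component $\{c_i\}$ takes the disjunction or conjunction of its two choices. Induction along the chain proves the claim. ∎

**Proof of Proposition 5.2.** Name the toggling residuals $L_0,L_1$ so that some ultimately periodic $w$ lies in $L_1\setminus L_0$. Choose nonempty words $\sigma_b,\tau_b$ with $\sigma_b^{-1}W=L_b$ and $\tau_b^{-1}L_b=L_{1-b}$.

Every language in EXPTIME is decided by an alternating machine that uses polynomial space and halts on all paths (Chandra et al. 1981). We may assume that each non-halting state has a transition on every symbol. Given an input, create a child $K_{j,a}$ for each cell $j$ and symbol $a$. It has a lasso spelling $w$, with first fact $\mathit{test}_{j,a}$. To *execute* a word in a child means to go from a root fact, through a fresh path in that child spelling the word, to another root fact. The root contains the following facts.

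- The fact $\mathit{start}$ executes, in each $K_{j,a}$ in turn, $\sigma_1$ if cell $j$ initially holds $a$ and $\sigma_0$ otherwise. It then leads to $\mathit{conf}(q_0,1)$.
- The fact $\mathit{conf}(q,j)$ has body $\mathbf t$ if $q$ accepts and body $\mathbf f$ if $q$ rejects. Otherwise it is disjunctive over the facts $\mathit{read}(q,j,a)$.
- The only rule for $\mathit{read}(q,j,a)$ has body $\{\mathit{test}_{j,a},\mathit{step}(q,j,a)\}$.
- The fact $\mathit{step}(q,j,a)$ is disjunctive or conjunctive over the transitions of $(q,a)$, according as $q$ is existential or universal. A transition writing $a'$ executes $\tau_1$ in $K_{j,a}$ and then $\tau_0$ in $K_{j,a'}$. It leads to $\mathit{conf}(q',j')$ for the new state and head position, or to $\mathbf f$ if that position is out of range.

As long as all symbols have been read correctly, the following invariant holds at each $\mathit{conf}$ fact. The projection to $K_{j,a}$ so far has residual $L_1$ if cell $j$ holds $a$, and $L_0$ otherwise. So the branch through the next $\mathit{test}_{j,a}$ is accepted exactly when the next reading is correct.

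A justification of value $\mathbf t$ therefore contains only correct readings and describes an accepting computation tree. Conversely, every accepting computation tree gives such a justification for $\mathit{start}$. The system has depth two and is constructed in polynomial time. ∎

## Appendix D Proof of Theorem 6.1

**Lemma D.1.** *Consider a parity game of size $g$ with $k\ge2$ priorities and with terminals. The winner at a position, as a function of the set of terminals won by Prover, has monotone circuits of size $g^{O(1)}2^{O(k)}$, and also of size $g^{O(\log k)}$.*

*Proof.* Take $k$ even. Czerwiński et al. (2019, Theorem 2.2 and Section 4.1), using the trees of Jurdziński and Lazić (2017), give a deterministic safety automaton with
$$O\!\left(g\binom{\lceil\log_2 g\rceil+k/2+1}{k/2}\right)$$
states. This number is within both stated bounds. The automaton accepts the priority sequence of every infinite path in a graph with at most $g$ vertices whose cycles all have even maximum. It rejects every sequence whose highest recurring priority is odd.

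Prover wins the parity game exactly when, in the product with this automaton, she can avoid both rejection and lost terminals. For the forward direction, use a positional winning strategy and add even loops at the won terminals. The backward direction follows from the rejection property. The safety game is solved by as many rounds of AND and OR updates as it has positions. Unrolling these rounds gives the circuit. ∎

**Part 1.** Lemmas A.2, A.5 and D.1 give, for each defined $x$, a monotone circuit $E_x$ of the required size. It accepts the set of true non-logical open facts exactly when $\mathrm{SV}(x,I)=\mathbf t$.

Now replace $\mathbf u$ by $\mathbf t$ in the rules, and each language $W$ by the complement of ${\sim}W$. The new languages are regular and tail, and are parity conditions in type 1. We obtain a circuit $E'_x$ that accepts the set of non-false non-logical open facts exactly when $\mathrm{SV}(x,I)\ge\mathbf u$. The modification only enlarges the set of accepted branches, so $E_x\le E'_x$ as Boolean functions.

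Turn the gates into conjunctive and disjunctive facts, with outputs $e_x$ and $e'_x$. Give $x$ the rules $x\leftarrow e_x$ and $x\leftarrow\mathbf u,e'_x$. This system is non-recursive, so its supported values are computed by minima and maxima. Hence $x$ gets value $\mathbf t$ exactly when $E_x$ accepts the true facts. Since $E_x\le E'_x$, it gets value at least $\mathbf u$ exactly when $E'_x$ accepts the non-false facts.

**Part 2.** Let $q=2^e$ and $s=\lfloor\frac12\sqrt{q/\ln q}\rfloor$. Andreev's function has inputs $p_{i,j}$ for $i,j\in\mathrm{GF}(q)$. It is true if some polynomial $h$ of degree less than $s$ satisfies $p_{i,h(i)}=1$ for all $i$. Alon and Boppana (1987) prove that, for these parameters, its monotone circuits have size $q^{\Omega(s)}$. Putting $m=se$, this bound is $2^{\Omega(m)}$, and $q=m^{O(1)}$.

Encode $h$ by $m$ bits $\vec z$. The function is
$$\exists\vec z\ \bigwedge_i\bigvee_j\big([h_{\vec z}(i)=j]\wedge p_{i,j}\big).$$
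The bracketed conditions have polynomial-size circuits with negations only at the inputs $\vec z$. So this is a quantified circuit of size $m^{O(1)}$. The dual function has the same monotone complexity and is given by a circuit with $m$ universal quantifiers.

Since $\mathfrak B$ is not of type 1, Proposition 4.2 or 5.1 represents one of these two functions by a fact $r$, at depth at most $d=3m+1$ and size $d^{O(1)}$.

Let $S'$ simulate $r$, with size $n'$ and depth $d'$. Give each $p_{i,j}$ a value in $\{\mathbf t,\mathbf u\}$, and give $\mathbf u$ to all unrelated non-logical open facts. The only true non-logical open facts are then the chosen $p_{i,j}$. Lemmas A.2, A.5 and D.1 turn $S'$ into a monotone circuit for the represented function. In the three cases of the theorem, its size is at most
$$(n')^{O(1)},\qquad (n')^{O(1)}2^{O(d')},\qquad (n')^{O(\log n')},$$
respectively. Each must be $2^{\Omega(d)}$. A sufficiently small $\varepsilon$ gives all three claims. ∎
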